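# Higher-Order Fixed-Point Operators and Deterministic Quasi-Polynomial Inference in Logistic-Type Latent Gaussian Models of Bounded Prior Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational Gaussian approximation to a latent Gaussian model (LGM) is deterministic and solves a fixed-point (FP) equation, but further computation does not reduce its error. We remove this error for log-concave likelihoods whose curvature is bounded and controls its own derivatives, the logistic likelihood being the main example. First, we show that the FP update of Sheth and Khardon is the degree-one member of a family of operators on polynomials of Gaussian noise. Second, the degree-$k$ fixed point approaches the exact posterior in KL divergence at rate $2^{-\sqrt k/(5\sigma)}$, up to a polynomial factor, where $\sigma^2\ge1$ bounds the prior variance of each latent value. Third, we give a deterministic algorithm for posterior means, covariances and the log marginal likelihood. For logistic Gaussian process classification with $n$ observations, it attains error $\epsilon$ in $\exp(O(\sigma^2\log^3(n\sigma/\epsilon)))$ real-arithmetic operations, for all labels and all kernel matrices with diagonal at most $\sigma^2$. No sparsity, weak coupling or posterior concentration is assumed.

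## 1 INTRODUCTION

Gaussian processes (GP) and Bayesian generalized linear models share the form

$$w\sim\mathcal N(\mu,\Sigma),\qquad f_i=h_i^Tw,\qquad p(\text{data}\mid f)=\prod_{i=1}^n\phi_i(f_i),\tag{1}$$

with $w\in\mathbb R^d$. When the site potentials $\phi_i$ are not Gaussian, the posterior $\pi$ and the marginal likelihood $Z$ must be approximated. The variational approach maximizes the lower bound

$$\mathrm{VLB}(q)=\log Z-\mathrm{KL}(q\|\pi)$$

over Gaussians $q=\mathcal N(m,V)$. For log-concave sites this is a concave problem in $m$ and the Cholesky factor of $V$ (Challis & Barber, 2013). Sheth & Khardon (2016) studied an update $V\leftarrow T(V)$ for solving it and found it much faster than gradient search.

Later analyses, such as Sun et al. (2025) and Park et al. (2026), also concern how quickly the best member of a Gaussian family is reached. They leave open whether deterministic inference can be continued, at reasonable cost, until it is exact.

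Two lines of work give partial answers. The first assumes that the posterior concentrates. Katsevich & Rigollet (2024) bound the error of the variational Gaussian when $d^2\ll n$. Katsevich & Katsevich (2026) expand $\log Z$ to any fixed order $L$ with error $O(d^{L+1}/n^L)$, under derivative bounds and for $d\ll n$. These results do not cover a GP with $d=n$ and posterior variances of order one. When $d$ is proportional to $n$, limits of posterior marginals are known for random designs (Sáenz & Sur, 2026), but they do not give arbitrary accuracy on a given instance.

The second line uses correlation decay or zero-free regions (Weitz, 2006; Barvinok, 2016; Gamarnik & Smedira, 2024). Its worst-case guarantees typically need sparse interactions, or interactions whose absolute values have a small sum at each variable. A general kernel matrix has neither property.

Randomized methods need only polynomial time for log-concave posteriors (Brosse et al., 2018). Log-concavity alone does not let one remove the randomness: for convex bodies given by an oracle, deterministic volume approximation needs exponentially many queries (Bárány & Füredi, 1987). A deterministic method must therefore use the structure of (1).

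We obtain three results for log-concave sites with bounded curvature. The second and third also need a bound on higher derivatives, stated as Condition 2 below.

1. We define operators $\mathcal T_k$ whose case $k=1$ reproduces the update $T$, and whose case $k=\infty$ has the posterior as its fixed point (Proposition 1).
2. We prove that the gap $\log Z-\mathrm{VLB}$ at the degree-$k$ fixed point decays exponentially in $\sqrt k/\sigma$, where $\sigma^2$ bounds the prior variances (Theorem 1).
3. We give a deterministic algorithm for moments and for $Z$ that takes quasi-polynomial time in real arithmetic when $\sigma$ is bounded (Theorem 2).

With bounded prior means and variances, the algorithm for $Z$ extends to probit likelihoods and to Poisson likelihoods with polynomially bounded counts. It also covers Ising models under a spectral condition. We know of no earlier deterministic algorithm with subexponential worst-case cost for GP classification with an arbitrary kernel of bounded diagonal. The results are theoretical: the constants are large, and we report no experiments.

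## 2 HIGHER-ORDER FIXED POINT UPDATES

After an affine change of variables the prior is $\mathcal N(0,I)$ and

$$\pi(w)\propto e^{-U(w)},\qquad U(w)=\tfrac12|w|^2+\sum_i\psi_i(d_i^Tw),\tag{2}$$

where $d_i=\Sigma^{1/2}h_i$ and $\psi_i(u)=-\log\phi_i(h_i^T\mu+u)$. Thus $|d_i|^2$ is the prior variance of $f_i$. Fix $\sigma\ge\max(1,\max_i|d_i|)$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|X\|^2=E|X|^2$.

**Condition 1:** each $\psi_i$ is smooth, with $0\le\psi_i''\le M$ and $|\psi_i'(0)|\le M$, where $M\ge1$.

Put $\Lambda=d+Mn\sigma^2$. Condition 1 and integration by parts give

$$I\preceq\nabla^2U\preceq\Lambda I,\qquad |\nabla U(0)|\le\Lambda,\qquad E_\pi|\nabla U|^2=E_\pi\operatorname{tr}\nabla^2U\le\Lambda.\tag{3}$$

In these coordinates the update of Sheth & Khardon (2016) is

$$T(V)=\Big(I+\sum_i\gamma_id_id_i^T\Big)^{-1},\qquad\gamma_i=E_{\mathcal N(m,V)}\psi_i''(d_i^Tw).\tag{4}$$

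A Gaussian vector is a polynomial of degree one in Gaussian noise. We extend (4) by raising the degree.

Let $(B_s)_{s\in\mathbb R}$ be a $d$-dimensional Brownian motion. Let $\Pi_k$ be the $L^2$ projection onto the closure of the polynomials of degree at most $k$ in its increments, and let $\Pi_\infty$ be the identity. On functions of finitely many independent standard Gaussians, $\Pi_k$ truncates the Hermite expansion.

Let $\mathcal P_k$ be the space of square-integrable random vectors $X=\Pi_kX$ in $\mathbb R^d$ that depend only on increments before time $0$. Write $X_s$ for the same functional applied to the increments before time $s$. This shift is an $L^2$ isometry, is strongly continuous in $s$, and commutes with $\Pi_k$.

For a matrix $Q\succ0$, define an operator on $\mathcal P_k$ by

$$\mathcal T_k(X)=\int_{-\infty}^0e^{sQ}\Big[\sqrt2\,dB_s+\Pi_k\big(QX_s-\nabla U(X_s)\big)\,ds\Big].\tag{5}$$

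## 3 ANALYSIS

We first identify the fixed points of (5).

**Proposition 1** *Assume Condition 1 and let $1\le k\le\infty$.*

*(1) $\mathcal T_k$ has a unique fixed point $X^{(k)}$, which does not depend on $Q$. For $Q=\Lambda I$ the operator is a contraction with factor $1-1/\Lambda$.*

*(2) If $X\in\mathcal P_1$ has law $\mathcal N(m,V)$ and $Q=T(V)^{-1}$, then $\mathcal T_1(X)$ has law $\mathcal N\big(m-T(V)E\nabla U(X),\,T(V)\big)$. The law of $X^{(1)}$ is the optimal variational Gaussian.*

*(3) The law of $X^*:=X^{(\infty)}$ is $\pi$.*

**Proof:** By variation of constants, $X\in\mathcal P_k$ is a fixed point if and only if

$$dX_s=-\Pi_k\nabla U(X_s)\,ds+\sqrt2\,dB_s.\tag{6}$$

For the "if" direction, integrate from time $-t$ and use $\|e^{-tQ}X_{-t}\|\to0$. Equation (6) does not involve $Q$. By (3), the map $w\mapsto\Lambda w-\nabla U(w)$ is $(\Lambda-1)$-Lipschitz. Since $\int_{-\infty}^0e^{\Lambda s}ds=1/\Lambda$, part (1) follows from Banach's theorem.

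In part (2) we have $Q=E\nabla^2U(X)$, and Gaussian integration by parts gives $\Pi_1\nabla U(X)=E\nabla U(X)+Q(X-m)$. Hence

$$\mathcal T_1(X)=m-Q^{-1}E\nabla U(X)+\sqrt2\int_{-\infty}^0e^{sQ}dB_s,$$

which has covariance $Q^{-1}$. At the fixed point, $E\nabla U=0$ and $V=T(V)$. These are the stationarity conditions of the VLB, which is concave in the mean and the Cholesky factor.

For $k=\infty$, (6) is the Langevin equation, whose only invariant law is $\pi$. ■

To compare degree $k$ with degree $\infty$ we need one more property of the sites.

**Condition 2:** $|\psi_i^{(j+2)}(u)|\le j!\,\psi_i''(u)$ for all $i$, all $u$ and all $j\ge1$.

The case $j=1$ is the self-concordance condition of Bach (2010). Conditions 1 and 2 are assumed from here until Section 3.1.

Call $w\mapsto g(c^Tw)$ a *test function* if $|c|\le\sigma$, $|g(0)|\le1$, and $|g^{(j)}|\le j!$ everywhere for all $j\ge1$. The constant $1$, the coordinates of $w$, the maps $d_i^Tw$ and the maps $\psi_i'(d_i^Tw)/M$ are all test functions.

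We study the Langevin equation through its Euler discretization

$$w_0=0,\qquad w_{t+1}=w_t-\delta\nabla U(w_t)+\sqrt{2\delta}\,\xi_{t+1},\qquad0\le t<S,\tag{7}$$

with $0<\delta\le1/\Lambda$. By (3), the map $w\mapsto w-\delta\nabla U(w)$ is $(1-\delta)$-Lipschitz. We regard $w_t$ as a function of $\xi=(\xi_1,\dots,\xi_S)\in\mathbb R^N$, where $N=dS$.

Both theorems rest on the next lemma. It bounds the Euclidean norm of the whole derivative tensor, which has $N^k$ entries, independently of $n$, $d$, $M$ and $S$.

**Lemma 1** *For every test function $\varphi$, every $t\le S$, every $k\ge1$ and every $\xi$,*

$$|\nabla_\xi^k\varphi(w_t)|\le k!\,(5\sigma)^k.$$

*Moreover, $w_t$ is $\sqrt2$-Lipschitz in $\xi$.*

**Proof:** Fix $\xi$. View $A_t^{(k)}=\nabla^kw_t/k!$ as a linear map from order-$k$ tensors to $\mathbb R^d$, and put $f_{ti}^{(k)}=\nabla^k(d_i^Tw_t)/k!$. Let $\lambda_{ti}=\psi_i''(d_i^Tw_t)$, let $G_t$ be the matrix with rows $\sqrt{\lambda_{ti}}\,d_i^T$, and let $\delta'=\delta(1-\delta)$. Define $\alpha_k$ as the least number such that, for all tensors $Y$,

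$$\max_t|A_t^{(k)}Y|\le\alpha_k|Y|,\qquad\delta'\sum_{t<S}|G_tA_t^{(k)}Y|^2\le\alpha_k^2|Y|^2.\tag{8}$$

Symmetrizing $Y$ leaves the left sides unchanged and does not increase $|Y|$, so it suffices to check symmetric $Y$. With $x_k=\sigma\alpha_k$ we have $|f_{ti}^{(k)}|\le x_k$.

*An energy inequality.* We have $\delta G_tG_t^T\preceq\delta(\Lambda-1)I\preceq(1-\delta)I$. So for $a\in\mathbb R^d$, $s\in\mathbb R^n$ and $u=G_ta$,

$$\begin{aligned}|(1-\delta)a-\delta G_t^T(u+s)|^2&\le(1-\delta)^2|a|^2-2\delta'u^T(u+s)+\delta'|u+s|^2\\&=(1-\delta)^2|a|^2+\delta'\big(|s|^2-|u|^2\big).\end{aligned}\tag{9}$$

Below we write $a_t=A_t^{(k)}Y$ and $u_t=G_ta_t$. Note that $a_0=0$.

*First derivatives.* For $k=1$ and $Y=(Y_1,\dots,Y_S)$,

$$a_{t+1}=(1-\delta)a_t-\delta G_t^Tu_t+\sqrt{2\delta}\,Y_{t+1}.$$

Use $|y+z|^2\le|y|^2/(1-\delta)+|z|^2/\delta$, followed by (9) with $s=0$. This gives

$$|a_{t+1}|^2\le|a_t|^2-\delta|u_t|^2+2|Y_{t+1}|^2.$$

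Summing over $t$ yields $\alpha_1\le\sqrt2$, which also proves the Lipschitz claim.

*Higher derivatives.* For $k\ge2$ the chain rule gives $a_{t+1}=(1-\delta)a_t-\delta G_t^T(u_t+s_t)$, where

$$\sqrt{\lambda_{ti}}\,s_{ti}=\sum_{j\ge2}\frac{\psi_i^{(j+1)}(d_i^Tw_t)}{j!}\sum_{k_1+\dots+k_j=k}\big\langle f_{ti}^{(k_1)}\otimes\dots\otimes f_{ti}^{(k_j)},Y\big\rangle$$

and all $k_l\ge1$. By Condition 2 the coefficient of the inner sum is at most $\lambda_{ti}/j$ in absolute value. In particular we may take $s_{ti}=0$ when $\lambda_{ti}=0$. Summing (9) shows that both $\max_t|a_t|^2$ and $\delta'\sum_t|u_t|^2$ are at most $\delta'\sum_t|s_t|^2$.

Fix $(k_1,\dots,k_j)$. Let $Y_b$ be the order-$k_1$ slices of $Y$ obtained by fixing its last $k-k_1$ indices. Cauchy–Schwarz in those indices, followed by the second inequality in (8), gives

$$\begin{aligned}\delta'\sum_{t,i}\lambda_{ti}\big\langle f_{ti}^{(k_1)}\otimes\dots\otimes f_{ti}^{(k_j)},Y\big\rangle^2&\le\prod_{l\ge2}x_{k_l}^2\;\sum_b\delta'\sum_{t,i}\lambda_{ti}\langle f_{ti}^{(k_1)},Y_b\rangle^2\\&\le\alpha_{k_1}^2\prod_{l\ge2}x_{k_l}^2\;|Y|^2.\end{aligned}\tag{10}$$

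The triangle inequality now yields

$$x_k\le\sum_{j\ge2}\frac1j\sum_{k_1+\dots+k_j=k}x_{k_1}\cdots x_{k_j}.$$

*Solving the recursion.* Let $y_K=\sum_{k\le K}x_k(5\sigma)^{-k}$, with $y_0=0$. Then $y_K\le\sqrt2/5+\sum_{j\ge2}y_{K-1}^j/j$. Since $\sqrt2/5+\log2-1/2<1/2$, induction gives $y_K\le1/2$ for all $K$. A last use of the chain rule gives

$$\frac{|\nabla^k\varphi(w_t)|}{k!}\le\sum_{j\ge1}\sum_{k_1+\dots+k_j=k}x_{k_1}\cdots x_{k_j}\le(5\sigma)^k\sum_{j\ge1}2^{-j}=(5\sigma)^k.\qquad■$$

We also need a standard discretization bound.

**Lemma 2** *We have $\|X^*\|\le2\Lambda$. If $\sqrt\delta\,\xi_1,\dots,\sqrt\delta\,\xi_S$ are the successive increments of $B$ over steps of length $\delta$ in $[-S\delta,0]$, then*

$$\|w_S-X^*\|\le2\Lambda e^{-\delta S}+3\Lambda^{3/2}\sqrt\delta.$$

**Proof:** Strong convexity gives $|w|\le|\nabla U(w)|+|\nabla U(0)|$, and the first claim follows from (3). For $0\le s\le\delta$ we have $\|X_s^*-X_0^*\|\le\delta\sqrt\Lambda+\sqrt{2\delta d}\le3\sqrt{\delta\Lambda}$. Hence $e_t=\|w_t-X^*_{(t-S)\delta}\|$ satisfies $e_{t+1}\le(1-\delta)e_t+3\delta\Lambda\sqrt{\delta\Lambda}$, with $e_0\le2\Lambda$. Iterating proves the second claim. ■

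Two facts about Hermite expansions will be used (see Janson, 1997). Let $F=\sum_lF_l$ be the expansion of a smooth function of a standard Gaussian vector, with bounded derivatives of every positive order. Then

$$E|\nabla^jF|^2=\sum_{l\ge j}j!\binom lj\|F_l\|^2,\qquad\|F_l\|_{L^p}\le(p-1)^{l/2}\|F_l\|\quad(p\ge2).\tag{11}$$

**Theorem 1** *Assume Conditions 1 and 2, and let $q_k$ be the law of $X^{(k)}$. For $k\ge100\sigma^2$,*

$$\|X^{(k)}-X^*\|^2\le4\Lambda\,2^{-\sqrt k/(5\sigma)},\qquad0\le\log Z-\mathrm{VLB}(q_k)\le16\Lambda^3\,2^{-\sqrt k/(5\sigma)}.$$

**Proof:** *The exact solution is nearly polynomial.* Let $\varphi$ be a test function and let $1\le j\le k$. Lemma 1, (11) and $\binom{k+1}j\ge(k/j)^j$ give

$$\|(1-\Pi_k)\varphi(w_S)\|^2\le j!\,(5\sigma)^{2j}(j/k)^j\le\big(5\sigma j/\sqrt k\big)^{2j}.$$

Take $j=\lfloor\sqrt k/(10\sigma)\rfloor$, and pass to the limit using Lemma 2. We obtain

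$$\|(1-\Pi_k)\varphi(X^*)\|\le\theta:=2\cdot2^{-\sqrt k/(10\sigma)}.\tag{12}$$

Let $r=(1-\Pi_k)X^*$. Applying (12) to the coordinates, to $d_i^Tw$ and to $\psi_i'(d_i^Tw)/M$ gives

$$E\Big[|r|^2+M\sum_i(d_i^Tr)^2\Big]\le\Lambda\theta^2,\qquad\|(1-\Pi_k)\nabla U(X^*)\|\le\Lambda\theta.\tag{13}$$

*The fixed point is nearly the projection.* Put $\Delta=X^{(k)}-X^*$. Write $\nabla U(X^{(k)})-\nabla U(X^*)=H\Delta$, where $H$ is the Hessian averaged over the segment between the two points. Thus $I\preceq H\preceq I+M\sum_id_id_i^T$.

Let $e=X^{(k)}-\Pi_kX^*=\Delta+r$, which lies in $\mathcal P_k$. By (6), the noise cancels in $e_s$, so $e_s$ is differentiable in $L^2$ with derivative $-\Pi_k(H\Delta)_s$. Its norm is constant in $s$, and therefore $E[e^TH\Delta]=0$. This means that $E[\Delta^TH\Delta]=-E[r^TH\Delta]$. By Cauchy–Schwarz and (13),

$$\|\Delta\|^2\le E[\Delta^TH\Delta]\le E[r^THr]\le\Lambda\theta^2.$$

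This is the first claim.

*The KL divergence.* Set $Y_s=X_s^*+s\Delta_s$ for $s\in[0,1]$. Then $Y_0\sim\pi$, $Y_1\sim q_k$, and

$$dY_s=(-\nabla U(Y_s)+b_s)\,ds+\sqrt2\,dB_s,$$

with the adapted perturbation

$$b_s=\nabla U(Y_s)-\nabla U(X_s^*)+\Delta_s+s\big[(1-\Pi_k)\nabla U(X_s^*)-\Pi_k(H\Delta)_s\big].$$

Hence $\|b_s\|\le(2\Lambda+1)\|\Delta\|+\Lambda\theta\le4\Lambda^{3/2}\theta$.

For an adapted drift $v$, the law of $B+\int v\,ds$ has KL divergence at most $\frac12E\int|v|^2ds$ from Wiener measure (Lehec, 2013). Apply this conditionally on the past at time $0$, with $v=b/\sqrt2$. The solution map of the Langevin equation sends $Y_0$ and the perturbed noise to $Y_1$. It sends $Y_0$ and the unperturbed noise to $X_1^*\sim\pi$. By data processing,

$$\mathrm{KL}(q_k\|\pi)\le\tfrac14\int_0^1\|b_s\|^2ds\le4\Lambda^3\theta^2.\qquad■$$

Theorem 1 does not yet give a finite algorithm, because $\Pi_k$ involves Gaussian integrals. We will instead evaluate (7) at finitely many deterministic noise vectors. This needs a further argument, since closeness to a polynomial in Gaussian $L^2$ says nothing about a finite set.

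Call a probability measure $\nu$ on $\mathbb R^N$ a *$k$-rule* if it agrees with the standard Gaussian on all polynomials of degree at most $4k$. The Gaussian itself is a $k$-rule. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. The projection $\Pi_k$ always refers to the Gaussian measure.

**Lemma 3** *Suppose that $|\nabla^jF|\le j!\rho^j$ and $|g^{(j)}|\le j!$ everywhere for all $j\ge1$, and that $32\rho\sqrt k\le1$. Then every $k$-rule $\nu$ satisfies*

$$\|g(\Pi_kF)-\Pi_kg(F)\|_\nu\le2^{-k}.$$

**Proof:** Let $P=\Pi_kF=F_0+\dots+F_k$ and $R=\max_{1\le j\le k}|F_j|^{1/j}$. For $l\ge1$ define

$$C_l=\sum_{j\ge1}\frac{g^{(j)}(F_0)}{j!}\sum_{\substack{l_1+\dots+l_j=l\\1\le l_1,\dots,l_j\le k}}F_{l_1}\cdots F_{l_j}.$$

Since $F_0$ is constant, $C=g(F_0)+\sum_{l\le k}C_l$ is a polynomial of degree at most $k$. There are $2^{l-1}$ compositions of $l$, so $|C_l|\le2^{l-1}R^l$. We claim that, at every point,

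$$|g(P)-C|\le(4R)^{k+1}.\tag{14}$$

If $R\le1/4$, then $\sum_{1\le j\le k}|F_j|\le1/3$. The Taylor series of $g$ at $F_0$ converges absolutely to $g(P)$, and $|g(P)-C|\le\sum_{l>k}|C_l|\le(2R)^{k+1}$.

If $R>1/4$, then $R^l\le4^{-l}(4R)^{k+1}$ for $l\le k$. As $g$ is 1-Lipschitz,

$$|g(P)-C|\le\sum_{l=1}^k(1+2^{l-1})R^l\le\big(\tfrac13+\tfrac12\big)(4R)^{k+1}.$$

This proves (14).

By (11), $\sum_{l\ge j}\|F_l\|^2\le j!\rho^{2j}$ for every $j\ge1$. For $j\le k$ let $p=2\lceil(k+1)/j\rceil$. Then $jp\le4k$, so $F_j^p$ has the same mean under $\nu$ as under the Gaussian. Using (11) again,

$$\|F_j\|_{L^p(\nu)}\le(\rho\sqrt{jp})^j\le(2\rho\sqrt k)^j\le16^{-j}.$$

Since $(2k+2)/j\le p$, it follows that $E_\nu R^{2k+2}\le k\,16^{-(2k+2)}$. By (14), $g(P)-C$ has norm at most $\sqrt k\,4^{-k-1}$, both under $\nu$ and under the Gaussian.

Finally, $C-\Pi_kg(F)=\Pi_k(C-g(F))$ has degree at most $k$, so its two norms agree. They are at most

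$$\|C-g(P)\|+\|P-F\|\le\sqrt k\,4^{-k-1}+\sqrt{(k+1)!}\,\rho^{k+1}\le(\sqrt k+1)4^{-k-1}.$$

The total is at most $(2\sqrt k+1)4^{-k-1}\le2^{-k}$. ■

We count exact real-arithmetic operations. Evaluations of elementary functions, of $\psi_i$ and $\psi_i'$, and of the scalar functions $g$ have unit cost. One-dimensional Gauss–Hermite rules are taken as given.

**Theorem 2** *Assume Conditions 1 and 2, and let $0<\epsilon\le1/2$. A deterministic algorithm computes each of the following to additive error $\epsilon$ in*

$$\exp\big(O(\sigma^2\log^3(\Lambda/\epsilon))\big)$$

*operations, where the implied constant is absolute: (1) $E_\pi[\varphi_1\varphi_2]$, for any two test functions; (2) $\log Z$.*

**Proof:** *The algorithm.* Choose $\delta=c\epsilon^2\Lambda^{-7}$ and $S=\lceil c^{-1}\delta^{-1}\log(\Lambda/\epsilon)\rceil$, for a small absolute constant $c$. Test functions are $\sigma$-Lipschitz and are bounded by $1+\sigma|w|$. Lemma 2 therefore shows that $\Theta(\xi)=\varphi_1(w_S)\varphi_2(w_S)$ has Gaussian mean within $\epsilon/2$ of $E_\pi[\varphi_1\varphi_2]$. Here $N=(\Lambda/\epsilon)^{O(1)}$.

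For an integer $k$ chosen below, put $L=\lceil(160\sigma)^2k\rceil$. Construct a $k$-rule $\nu$ with at most $K=(N+1)^{4k}$ nodes, one coordinate at a time, as follows. Take the product of the current rule with the $(2k+1)$-point Gauss–Hermite rule. While there are more than $K$ nodes, their vectors of monomials of degree at most $4k$ are linearly dependent. Move the weights along such a dependence until one vanishes, and delete that node. This preserves the moments and the nonnegativity of the weights, and costs $K^{O(1)}$ operations in total.

The output is

$$\sum_{z_1,\dots,z_L}\nu(z_1)\cdots\nu(z_L)\;\Theta\Big(\frac{z_1+\dots+z_L}{\sqrt L}\Big).\tag{15}$$

*Replacing one summand.* Fix any $x\in\mathbb R^N$. Let $W_t(z)=w_t(x+z/\sqrt L)$, and let $P_t=\Pi_kW_t$, projecting in the variable $z$. Lemma 1 holds at every point. Hence Lemma 3 applies to $a^TW_t$ whenever $|a|\le\sigma$, with $\rho=5\sigma/\sqrt L$. In particular the residuals

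$$r_{ti}=\psi_i'(d_i^TP_t)-\Pi_k\psi_i'(d_i^TW_t)$$

satisfy $\|r_{ti}\|_\nu\le M2^{-k}$. Projecting (7) gives an identity of polynomials, which we rewrite as

$$P_{t+1}=P_t-\delta\nabla U(P_t)+\sqrt{2\delta}\,(x+z/\sqrt L)_{t+1}+\delta\sum_ir_{ti}d_i.$$

At every $z$, therefore,

$$|W_{t+1}-P_{t+1}|\le(1-\delta)|W_t-P_t|+\delta\sigma\sum_i|r_{ti}|.$$

It follows that $\|W_S-P_S\|_\nu\le Mn\sigma2^{-k}$. Applying Lemma 3 once more, every test function satisfies

$$\|\varphi(W_S)-\Pi_k\varphi(W_S)\|_\nu\le(Mn\sigma^2+1)2^{-k}\le\Lambda2^{-k}.\tag{16}$$

The same bound holds under the Gaussian.

By (7) and (3), $|w_S(0)|\le\Lambda$. The Lipschitz bound in Lemma 1 then shows that $\Pi_k\varphi(W_S)$ has norm at most

$$A(x)=1+\sigma\big(\Lambda+\sqrt2|x|+\sqrt{2N}\big)$$

under either measure. The product of the two projections has degree at most $2k$, so its two means agree. If $\Lambda2^{-k}\le1$, then (16) and Cauchy–Schwarz show that the two means of $\Theta(x+z/\sqrt L)$ differ by at most $6\Lambda2^{-k}A(x)$.

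*Replacing all summands.* Replace $z_1,\dots,z_L$ in (15) by independent Gaussians, one at a time. At each step the other summands form a vector $x$ with $E|x|^2\le N$, so $EA(x)\le5\Lambda^2\sqrt N$. Thus (15) is within $30L\Lambda^3\sqrt N\,2^{-k}$ of the Gaussian mean of $\Theta$. This is at most $\epsilon/2$ for some $k=O(\log(\Lambda/\epsilon))$. The sum has at most $K^L=\exp(O(\sigma^2k^2\log N))$ terms, which proves (1).

*The marginal likelihood.* For $\beta\in[0,1]$, let $Z(\beta)$ and $\pi_\beta$ belong to the model with vectors $\beta d_i$. This model satisfies the same conditions. We have $\log Z(0)=-\sum_i\psi_i(0)$ and

$$(\log Z)'(\beta)=-E_{\pi_\beta}J,\qquad J=\sum_i(d_i^Tw)\,\psi_i'(\beta d_i^Tw).$$

Each term of $J$ is $M$ times a product of test functions. Part (1), with accuracy $\epsilon/(2Mn)$, therefore gives this derivative to error $\epsilon/2$. Also,

$$(\log Z)''(\beta)=\operatorname{Var}_{\pi_\beta}J-E_{\pi_\beta}\sum_i(d_i^Tw)^2\psi_i''(\beta d_i^Tw).$$

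Here $|J|\le\Lambda(|w|+|w|^2)$ and $E_{\pi_\beta}|w|^2\le4\Lambda^2$. The Poincaré inequality for 1-strongly log-concave measures gives $\operatorname{Var}|w|^2\le4E|w|^2$. Hence $|(\log Z)''|=O(\Lambda^6)$, and a Riemann sum with $O(\Lambda^6/\epsilon)$ points proves (2). ■

### 3.1 Applicability of the Conditions

The two conditions concern one scalar function per site. The kernel or design enters only through $\sigma$.

**Remark 1** *Logistic sites satisfy Conditions 1 and 2 with $M=1$, for any labels and any prior mean.*

To see this, take $\psi(u)=\log(1+e^u)$ and $y=\psi''\le1/4$. Then $y'=(1-2\psi')y$. Leibniz' rule and induction give

$$|y^{(j+1)}|\le|y^{(j)}|+2\sum_{l=1}^j\binom jl|y^{(l-1)}||y^{(j-l)}|\le j!\,y\Big(1+\frac12\sum_{l=1}^j\frac1l\Big)\le(j+1)!\,y.$$

Shifts and reflections preserve these bounds. The predictive probability at a new input of prior variance at most $\sigma^2$ is the posterior mean of a test function, so Theorem 2 computes it too.

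Two devices cover further likelihoods.

- **Rescaling.** Suppose that $\psi''$ extends holomorphically, with $|\psi''(u+z)|\le A\psi''(u)$ for real $u$ and complex $|z|\le r$, where $r\le1\le A$. By Cauchy's estimate, $\psi(\cdot/b)$ satisfies Condition 2 for $b=A/r$. Replacing $d_i$ by $bd_i$ restores the model and multiplies $\sigma$ by $b$.
- **Borrowing curvature.** If $P=I-\tau\sum_id_id_i^T\succeq\kappa I$ with $\kappa>0$, add $\tau u^2/2$ to each site and use $P$ as the prior precision. This changes $Z$ by the known factor $\sqrt{\det P}$ and multiplies $\sigma^2$ by at most $1/\kappa$.

**Corollary 1** *In the following models with $d\le n$, $\log Z$ can be computed deterministically to error $\epsilon$ in $\exp(O(\log^a(n/\epsilon)))$ operations. The implied constant depends on the stated bounds.*

*(1) Poisson likelihood with log link, bounded prior means and variances, and polynomially bounded counts, with $a=3$.*

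*(2) Probit likelihood with bounded prior means and variances, with $a=4$.*

*(3) The Ising model $Z=\sum_{s\in\{\pm1\}^n}\exp(\frac12s^TJs+b^Ts)$, with any field $b$ and $0\preceq J\preceq(1-\eta)I$ for fixed $\eta\in(0,1)$, with $a=3$.*

**Proof:** (1) The potential is $e^f-y_if$, up to a known constant. Replace $e^f$ by $s_R(f)=R\log(1+e^f/R)$, a multiple of a shifted logistic potential. The new model satisfies both conditions with $M=R+\max_iy_i$. Denote its posterior and marginal likelihood by $\tilde\pi$ and $\tilde Z$, and put $\bar f_i=E_{\tilde\pi}f_i$.

We have $0\le e^f-s_R(f)\le e^{2f}/(2R)$. Jensen's inequality and Gaussian concentration for 1-strongly log-concave measures give

$$0\le\log\tilde Z-\log Z\le\frac1{2R}\sum_ie^{2\bar f_i+2\sigma^2}.$$

Let $\mu_i$ be the prior mean of $f_i$, put $C=1+\sum_i(e^{\mu_i+\sigma^2/2}+y_i|\mu_i|+y_i^2)$, and take $R\ge2C$. Since $s_R$ increases with $R$, for $y_i\ge1$ we have $s_R(f)\ge2y_i(f-\log2y_i)$. So in all cases $\frac12s_R(f)-y_if\ge-y_i^2$.

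The posterior mean of the total potential is at most its prior mean. With Jensen's inequality this gives $s_R(\bar f_i)\le2C$, and hence $e^{\bar f_i}\le4C$. The choice $R=16nC^2e^{2\sigma^2}/\epsilon$ makes the replacement error at most $\epsilon/2$, and Theorem 2 applies.

(2) Let $\psi=-\log\Phi$, where $\Phi$ is the standard normal distribution function. For real $u$, let $Y$ be $\mathcal N(u,1)$ conditioned to be positive. Then

$$\psi''(u+z)=1-\partial_z^2\log Ee^{z(Y-EY)}.$$

The variable $Y$ is log-concave with variance at most one, so $Y-EY$ has uniformly exponential tails. The expectation is thus within $1/2$ of $1$ on a fixed disc. It follows that $|\psi''(u+z)|=O(1)$ for $|z|\le r_0$, where $r_0\le1/2$ is absolute.

For $u\le3$, $\psi''(u)$ is bounded below. For $u\ge3$ and $|z|\le r\le r_0$, use $\psi''(x)=\ell(x)(\ell(x)+x)$ with $\ell=\Phi'/\Phi$. It gives

$$\psi''(u)\ge u\Phi'(u),\qquad|\psi''(u+z)|=O\big(u\Phi'(u)e^{ur}\big).$$

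The last bound is $O(\psi''(u))$ if $u\le1/r$, and $O(e^{-1/(4r^2)})$ otherwise.

Take $\tau=1/(2n\sigma^2)$ and $r=\min\{r_0,(4\log(1/\tau))^{-1/2}\}$. Then $|\psi''(u+z)+\tau|=O(\psi''(u)+\tau)$ for all real $u$ and $|z|\le r$. Borrow curvature with $\kappa=1/2$ and rescale. This multiplies $\sigma^2$ by $O(\log2n)$, while $M=O(1)$.

(3) Factor $J_{ij}=d_i^Td_j$. Then $Z=E\prod_i2\cosh(b_i+d_i^Tw)$ for $w\sim\mathcal N(0,I)$. Borrow curvature with $\tau=1+\eta$ and $\kappa=\eta^2$. The new sites satisfy $|\psi_i'(0)|\le1$ and

$$\psi_i''(u)=1+\eta-\operatorname{sech}^2(b_i+u)\in[\eta,2].$$

This function is bounded on the strip $|\operatorname{Im}u|\le1$, so rescaling gives $\sigma=O(\eta^{-2})$. ■

Part (2) includes relative approximation of Gaussian orthant probabilities. If a correlation matrix satisfies $C\succeq\lambda I$ for fixed $\lambda>0$, its orthant probability is $E\prod_i\Phi(f_i)$ with $f\sim\mathcal N(0,C/\lambda-I)$. The condition in part (3) is the spectral condition that Bauerschmidt & Bodineau (2019) and Eldan et al. (2022) use for functional inequalities and randomized sampling.

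### 3.2 Discussion: FP and Langevin Dynamics

For $k=1$, equation (6) is the classical method of statistical linearization (Caughey, 1963). Lambert et al. (2022) relate this Gaussian approximation of Langevin dynamics to variational inference. For general $k$, (6) is a polynomial chaos Galerkin method (Ghanem & Spanos, 1991). The second step in the proof of Theorem 1 is Céa's argument, and the third is a coupling by change of measure in the style of Arnaudon et al. (2006). Polynomial approximation of transport maps was studied by Zech & Marzouk (2022), with rates that depend on the dimension or on decaying importance of the coordinates.

Sums of moment-matching vectors, analyzed by replacing one summand at a time, were used to fool polynomial threshold functions by Kane (2011) and Kelley & Meka (2022). Our pruning of nodes is Carathéodory recombination, as in Litterer & Lyons (2012).

What makes these tools work here is Lemma 1, together with the pointwise residual estimate in Theorem 2. Lemma 1 uses the same structure as the update (4): each site acts through a single direction $d_i$. In (10), one factor of each tensor product is paid for by the curvature of the likelihood, and every other factor costs only a marginal standard deviation. For this reason the spectral norm of the kernel, which may be as large as $n\sigma^2$, affects the running time only through the logarithm of $\Lambda$.

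## 4 CONCLUSIONS

For log-concave sites satisfying Conditions 1 and 2, the variational Gaussian is the first of a sequence of fixed points that converges to the posterior, at a rate governed by the largest prior variance. When that variance is bounded, posterior means, covariances and the marginal likelihood can be computed deterministically in quasi-polynomial time.

Two questions remain. The first is whether the running time can be made polynomial, as it is for randomized methods. The second is whether the factor $\sigma^2$ in the exponent can be reduced. As $\sigma$ grows, logistic sites approach hard constraints, and our argument covers neither that limit nor nonsmooth sites such as the Laplace likelihood.
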